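# Joint Gaussian steering of one mode can require exponentially large squeezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong subadditivity of the log-determinant forbids two disjoint groups of parties from steering the same bosonic mode, when steering is detected by second moments. We determine how far this constraint can be strengthened. For every family of coalitions of $k$ multimode parties, we give an exact semidefinite characterisation of the squeezing threshold above which all the coalitions can steer one mode in this sense. Squeezing is measured by the inverse of the smallest eigenvalue of the covariance matrix. If no two coalitions are disjoint, the threshold is below $7(2/\sqrt3)^k$. For all large $k$, some such families have threshold at least $1.05^k$, whatever the number of modes per party and however weak the steering. For the same families, one qubit per party suffices to give each coalition a Bell pair with a steered qubit. The lower bound carries over to Gaussian secret sharing with interferometric encoding, unit gain and coherent-state fidelity above $2/3$.

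## 1. Introduction

Classical correlations can be copied to any number of observers, while quantum correlations cannot. This limitation is especially sharp for Einstein–Podolsky–Rosen (EPR) steering [1] of continuous variables. Adesso and Simon [2] proved that the log-determinant $\mathcal M$ of the covariance matrix of any tripartite state obeys the strong subadditivity (SSA) inequality

$$\mathcal M_{AB}+\mathcal M_{BC}-\mathcal M_A-\mathcal M_C\ge0. \tag{1}$$

They deduced that two multimode parties $A$ and $C$ cannot both steer a single mode $B$ at the level of second moments. Reid [3] had shown this for three modes, and Ji, Kim and Nha [4] for multimode Gaussian states. Operator versions of (1) and quantitative monogamy relations followed [5,6]. Recently, Chakrabarty [7] proved that a node of $n$ modes in a Gaussian state can be steered through Gaussian measurements by at most $2n-1$ separate neighbours, and that this number is reached at every nonzero squeezing.

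In a network, parties can also act in overlapping coalitions. Eq. (1) then says that the coalitions able to steer $B$ form an *intersecting family*: any two have a party in common. The same condition characterises the access structures of quantum secret sharing [8], so one may expect it to be the only obstruction when resources are unlimited. Optical resources, however, are limited by the available squeezing. For threshold secret sharing schemes [9], Tyc, Rowe and Sanders [10] optimised the squeezing used in decoding. Arzani *et al.* [11] observed numerically that the input squeezing needed by random encodings seems to grow with the number of modes. We know of no earlier lower bound that applies to all states and grows with the number of parties.

Here we characterise exactly the families of coalitions that can steer one mode below any given level of squeezing. With unlimited squeezing, the intersection condition is indeed the only constraint. The worst case on $k$ parties costs between $0.21k$ and $0.63k$ decibels for large $k$, and so requires exponentially many photons. We then compare this cost with that of qubit networks and apply the result to secret sharing.

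## 2. Continuous variable systems and squeezing cost of joint steering

We consider a single mode $B$ and parties $A_1,\dots,A_k$, each holding an arbitrary finite number of modes. Let $N$ be the total number of modes. All states have finite second moments, and the covariance matrix (CM) $V$ is normalised so that the vacuum has $V=\mathbb I$. A real symmetric matrix $V$ is the CM of a state, which can be chosen Gaussian, iff [12]

$$V\ge\pm\Sigma,\qquad \Sigma=i\sigma^{\oplus N},\qquad \sigma=\begin{pmatrix}0&1\\-1&0\end{pmatrix}. \tag{2}$$

Inequalities containing $\pm$ are always meant for both signs.

A *coalition* is a nonempty set $T\subseteq\{1,\dots,k\}$, and $A_T$ denotes the modes of its members. Let $\bar V_T$ be the $2\times2$ Schur complement of $V_{A_T}$ in $V_{A_TB}$. For $z\in\mathbb C^2$,

$$z^\dagger\bar V_Tz=\min_a\,(z\oplus a)^\dagger V(z\oplus a), \tag{3}$$

where $a$ ranges over the vectors supported on $A_T$. Throughout, we say that $T$ **steers** if

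$$\det\bar V_T<1,\qquad\text{that is,}\qquad\mathcal M_{A_TB}<\mathcal M_{A_T}. \tag{4}$$

This is the criterion used in [2]. For Gaussian states it is equivalent to steerability of $B$ by Gaussian measurements on $A_T$ [1]. For other states it is only sufficient, and we make no claim about steering that (4) fails to detect.

Following [12], we measure the squeezing of a state by

$$\xi(V)=1/\lambda_{\min}(V),$$

or $10\log_{10}\xi$ in decibels. For $\kappa\ge1$, the condition $\xi\le\kappa$ is preserved by tensor products, passive interferometers, loss, added classical noise and the discarding of modes. A lower bound on $\xi$ therefore cannot be met by combining many weaker squeezed sources in these ways.

Such a bound also constrains the energy. A passive transformation makes the most squeezed quadrature the position of one mode. The conjugate variance is then at least $\xi$, so the mean photon number is at least $(\xi+\xi^{-1}-2)/4$.

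For a nonempty family $\Gamma$ of coalitions, we define the **squeezing cost**

$$s(\Gamma)=\inf\{\xi(V):\text{ every }T\in\Gamma\text{ steers}\}. \tag{5}$$

The infimum runs over all CMs and all numbers of modes per party. By (3), no coalition steers when $V\ge\mathbb I$, so $s(\Gamma)\ge1$. In this language, the no-go theorem of [2] states that $s(\Gamma)=\infty$ unless $\Gamma$ is intersecting.

The simplest families cost nothing. If one arm of an arbitrarily weak two-mode squeezed vacuum is split equally among the parties, every strict majority receives it with transmissivity above $1/2$ and steers. Hence $s(\Gamma)=1$ for the family of majorities.

## 3. Exact squeezing cost and related inequalities

Let $\Gamma_i=\{T\in\Gamma:i\in T\}$. For a matrix $M$ indexed by $\Gamma$, let $M[i]$ be its principal submatrix indexed by $\Gamma_i$. Let $\mathbf 1$ be the all-ones vector.

A **$\kappa$-certificate** for $\Gamma$ is a pair $(\Lambda,Q)$ of real symmetric matrices indexed by $\Gamma$, such that the diagonal matrix $D=\operatorname{diag}(\Lambda\mathbf 1)$ is nonzero and

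$$Q\ge0,\qquad D-Q\ge\pm\Lambda,\qquad Q[i]\ge\pm\kappa\Lambda[i]\quad(i=1,\dots,k). \tag{6}$$

These conditions imply $D\ge0$. With the normalisation $\operatorname{tr}D=1$, finding a certificate is a semidefinite feasibility problem of size polynomial in $k$ and $|\Gamma|$. It involves no reference to the number of modes.

**Theorem 1 (Joint steering at finite squeezing).** *Let $\Gamma$ be a nonempty family of coalitions and let $\kappa>1$.*

*(i) If $\Gamma$ has a $\kappa$-certificate, then every state, Gaussian or not, in which all members of $\Gamma$ steer in the sense of (4) has $\xi(V)>\kappa$.*

*(ii) Otherwise, there is a Gaussian state with $\xi(V)<\kappa$ in which a coalition steers iff it contains a member of $\Gamma$.*

*Consequently,*

$$s(\Gamma)=\sup\big(\{1\}\cup\{\kappa>1:\Gamma\text{ has a $\kappa$-certificate}\}\big). \tag{7}$$

The no-go theorem of [2] is the case of the simplest certificate. If $T,T'\in\Gamma$ are disjoint, take $Q=0$ and $\Lambda_{TT'}=\Lambda_{T'T}=1$, with all other entries zero. Every $\Lambda[i]$ vanishes, so this is a certificate for every $\kappa$.

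Comparing a matrix with its restrictions to individual parties is an idea familiar from Razborov's rank method [13] and from the adversary bound for quantum query complexity, whose tightness also rests on semidefinite duality [14]. The duality statement we need is the following.

**Lemma 1.** *Suppose that $\kappa>1$ and that $\Gamma$ has no $\kappa$-certificate. Then there are real symmetric matrices $H$, indexed by $\Gamma$, and $G_i^\pm$, indexed by $\Gamma_i$, such that*

$$H>\pm C,\qquad H>\kappa^{-1}E,\qquad G_i^\pm>0,\qquad H_{TT}<1\quad(T\in\Gamma). \tag{8}$$

*Here, with the $G_i^\pm$ padded by zeros,*

$$C=\mathbf 1\mathbf 1^{\mathsf T}+\sum_i(G_i^+-G_i^-),\qquad E=\mathbf 1\mathbf 1^{\mathsf T}+\sum_i(G_i^++G_i^-).$$

*Proof.* System (8) asks that an affine subspace meet an open convex cone. If it has no solution, the separation theorem gives positive semidefinite matrices $P_\pm,Q,F_i^\pm$ and a diagonal matrix $D\ge0$, not all zero, such that

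$$\operatorname{tr}P_+(H-C)+\operatorname{tr}P_-(H+C)+\operatorname{tr}Q(H-\kappa^{-1}E)+\operatorname{tr}D(\mathbb I-H)+\sum_{i,\pm}\operatorname{tr}F_i^\pm G_i^\pm\le0$$

for all symmetric $H$ and $G_i^\pm$. The linear part of this expression must vanish, and its constant term must be nonpositive. With $\Lambda=P_+-P_-$, this reads

$$D=P_++P_-+Q,\qquad F_i^\pm=(\kappa^{-1}Q\pm\Lambda)[i],\qquad\operatorname{tr}D\le\mathbf 1^{\mathsf T}(\Lambda+\kappa^{-1}Q)\mathbf 1.$$

The first two relations give (6). They also give $D\ne0$, since otherwise all the multipliers would vanish.

As $\operatorname{tr}D=\mathbf 1^{\mathsf T}D\mathbf 1$, the third relation becomes

$$2\,\mathbf 1^{\mathsf T}P_-\mathbf 1+(1-\kappa^{-1})\,\mathbf 1^{\mathsf T}Q\mathbf 1\le0.$$

Hence $P_-\mathbf 1=Q\mathbf 1=0$, and so $\Lambda\mathbf 1=D\mathbf 1$. Thus $(\Lambda,Q)$ is a $\kappa$-certificate, contrary to the hypothesis. ∎

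*Proof (of Theorem 1).* (i) Suppose that $V\ge\kappa^{-1}\mathbb I$ and that every $T\in\Gamma$ steers. Since $\det(\bar V_T-i\sigma)=\det\bar V_T-1<0$, there is a vector $z_T$ with

$$0<z_T^\dagger\bar V_Tz_T<z_T^\dagger(i\sigma)z_T.$$

Let $e_\pm$ be orthonormal eigenvectors of $i\sigma$ with eigenvalues $\pm1$. The $e_+$ component of $z_T$ is nonzero, so we may rescale to $z_T=e_++\zeta_Te_-$. By (3), $z_T$ extends to a vector $w_T$ supported on $BA_T$ with

$$w_T^\dagger Vw_T<1-|\zeta_T|^2. \tag{9}$$

Collect these vectors into $w=\sum_T|T\rangle\otimes w_T\in\mathbb C^\Gamma\otimes\mathbb C^{2N}$. The matrices $P_\pm=(D-Q\pm\Lambda)/2$ are positive semidefinite, so (2) gives

$$D\otimes V=P_+\otimes V+P_-\otimes V+Q\otimes V\ \ge\ \Lambda\otimes\Sigma+\kappa^{-1}Q\otimes\mathbb I. \tag{10}$$

Use the basis $e_\pm$ on every mode. The right side of (10) is then a direct sum of blocks $\kappa^{-1}Q\pm\Lambda$, and $w$ splits into corresponding components in $\mathbb C^\Gamma$.

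A component belonging to a mode of $A_i$ is supported on $\Gamma_i$, so its contribution is nonnegative by (6). The two components belonging to $B$ are $\mathbf 1$ and $\zeta=(\zeta_T)_T$. Using $Q\ge0$ and $\Lambda\le D$, we obtain

$$\sum_TD_{TT}\,w_T^\dagger Vw_T\ \ge\ \mathbf 1^{\mathsf T}\Lambda\mathbf 1-\zeta^\dagger\Lambda\zeta\ \ge\ \sum_TD_{TT}\,(1-|\zeta_T|^2).$$

This contradicts (9), since $D\ge0$ and $D\ne0$.

(ii) Take the matrices of Lemma 1. Write $G_i^\pm$ as the Gram matrix of linearly independent vectors $g^\pm_{T,i}\in\mathbb R^{|\Gamma_i|}$, $T\in\Gamma_i$, and set $g^\pm_{T,i}=0$ for $i\notin T$. Give party $i$ a total of $2|\Gamma_i|$ modes, and define

$$x_T=1\oplus\bigoplus_i(g^+_{T,i}\oplus g^-_{T,i})\in\mathbb R^N,$$

where the first coordinate belongs to $B$. Let $Z$ be the diagonal matrix equal to $-1$ on the coordinates of the vectors $g^-$ and to $+1$ elsewhere. Then

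$$x_T^{\mathsf T}x_{T'}=E_{TT'},\qquad x_T^{\mathsf T}Zx_{T'}=C_{TT'}.$$

Linear independence of the $g^+_{T,i}$ has the following consequence.

($\ast$) If $\sum_Tc_Tx_T$ vanishes on $A_i$, then $c_T=0$ for all $T\in\Gamma_i$.

In particular, the $x_T$ are linearly independent. We can therefore choose a real symmetric $W_0$ with $x_T^{\mathsf T}W_0x_{T'}=H_{TT'}$. By (8), the forms $W_0\pm Z$ and $W_0-\kappa^{-1}\mathbb I$ are positive definite on $\mathcal X=\operatorname{span}\{x_T\}$.

Put $W=W_0+\nu\Pi_{\mathcal X^\perp}$, where $\Pi$ denotes an orthogonal projector. Taking Schur complements with respect to $\mathcal X$ shows that, for all large $\nu$,

$$W>\pm Z,\qquad W>\kappa^{-1}\mathbb I.$$

Let $V$ have position block $W$, momentum block $ZWZ$, and no position–momentum correlations. Conjugating the momenta by $Z$ shows that each of $V\pm\Sigma$ is unitarily equivalent to $(W+Z)\oplus(W-Z)$. Thus $V$ is a CM, and $\xi(V)<\kappa$.

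For any coalition $U$, Eq. (3) gives $\bar V_U=v_U\mathbb I$, where

$$v_U=\min\{x^{\mathsf T}Wx:\ x_B=1,\ x\text{ supported on }BA_U\}.$$

If $U\supseteq T\in\Gamma$, then $v_U\le H_{TT}<1$, so $U$ steers. If $U$ contains no member of $\Gamma$, then by ($\ast$) no nonzero vector of $\mathcal X$ is supported on $BA_U$. The form $\Pi_{\mathcal X^\perp}$ is then positive definite on vectors with that support, so $v_U\to\infty$ as $\nu\to\infty$. A sufficiently large $\nu$ works for all these finitely many $U$.

Eq. (7) follows from (i), (ii) and $s(\Gamma)\ge1$. ∎

Theorem 1 already gives new constraints for small networks. They involve the *load* of a family, a notion from the theory of quorum systems [15]. Given a distribution $\mu$ on $\Gamma$, we write $\mathbb Ef$ and $\operatorname{Var}f$ for the mean and variance of $f\in\mathbb R^\Gamma$. We say that $\mu$ has load at most $\beta$ if $\mu(\Gamma_i)\le\beta$ for every $i$. In that case, Cauchy–Schwarz gives

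$$(\mathbb Ef)^2\le\beta\,\mathbb Ef^2\qquad\text{for $f$ supported on }\Gamma_i. \tag{11}$$

**Proposition 1 (Load inequality).** *If $\Gamma$ carries a distribution of load at most $\beta<1/2$, then $s(\Gamma)\ge2/\beta-3$. For the lines of the projective plane over $\mathbb F_r$, with its points as parties, the bound is exact:*

$$s(\Gamma)=\frac{2r^2}{r+1}-1.$$

*Proof.* Put $\rho=\beta/(1-\beta)<1$. Define $\Lambda$ and $Q$ by

$$f^{\mathsf T}\Lambda f=(\mathbb Ef)^2-\theta\operatorname{Var}f,\qquad f^{\mathsf T}Qf=c\operatorname{Var}f. \tag{12}$$

Then $D=\operatorname{diag}\mu$, and the first two conditions in (6) amount to $0\le c\le1-|\theta|$. By (11), $0\le(\mathbb Ef)^2\le\rho\operatorname{Var}f$ for $f$ supported on $\Gamma_i$. Choosing $\theta=\rho/2$ and $c=1-\theta$ gives a certificate with $\kappa=2/\rho-1=2/\beta-3$.

For the projective plane, the uniform distribution has $\beta=(r+1)/(r^2+r+1)$ and $\rho=(r+1)/r^2$. Average any certificate over the collineation group and normalise it to $\operatorname{tr}D=1$. The group is doubly transitive on lines, so the averaged matrices are combinations of the forms $(\mathbb Ef)^2$ and $\operatorname{Var}f$. Since $\mathbf 1^{\mathsf T}\Lambda\mathbf 1=1$, and (6) forces $\mathbf 1^{\mathsf T}Q\mathbf 1=0$, they have the form (12).

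On functions supported on $\Gamma_i$, the ratio $(\mathbb Ef)^2/\operatorname{Var}f$ takes both values $0$ and $\rho$. Hence $\kappa h\le1-|\theta|$, where $h=\max\{|\theta|,|\rho-\theta|\}$. As $h\ge\rho/2$ and $|\theta|\ge\rho-h$, we get $\kappa\le1+(1-\rho)/h\le2/\rho-1$. Eq. (7) completes the proof. ∎

For example, the seven lines of the Fano plane have squeezing cost exactly $5/3$, or about $2.2$ dB.

## 4. Worst-case cost and comparison between modes and qubits

We first show that every intersecting family has finite cost. Qualitatively, this is a Gaussian counterpart of the existence theorem for quantum secret sharing [8]. The quantitative bound uses the standard optimal factorisation of the matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$; see e.g. [16].

**Theorem 2 (SSA is the only obstruction at unlimited squeezing).** *Every intersecting family $\Gamma$ on $k$ parties satisfies $s(\Gamma)<7(2/\sqrt3)^k$. Moreover, some Gaussian state with squeezing below this bound has as its steering coalitions exactly the supersets of members of $\Gamma$.*

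*Proof.* Take vectors $u_1,v_0,u_0,v_1\in\mathbb R^2$ of squared length $2/\sqrt3$, at angles $0^\circ,30^\circ,60^\circ,90^\circ$ respectively. Then $u_a\cdot v_b=1-ab$ for $a,b\in\{0,1\}$. Write $T_j\in\{0,1\}$ for the indicator of $j\in T$. Give party $i$ a total of $2^{i-1}$ modes, and set

$$x_T=1\oplus\bigoplus_iT_i\bigotimes_{j<i}u_{T_j},\qquad y_T=1\oplus\bigoplus_i(-T_i)\bigotimes_{j<i}v_{T_j}.$$

Party $i$ contributes $-1$ to $x_T\cdot y_{T'}$ if $i$ is the least element of $T\cap T'$, and contributes zero otherwise. So $x_T\cdot y_{T'}=0$ for all $T,T'\in\Gamma$. All these vectors have squared norm at most

$$\omega_k=1+\sum_{i=0}^{k-1}(2/\sqrt3)^i<7(2/\sqrt3)^k.$$

Let $\mathcal X=\operatorname{span}\{x_T:T\in\Gamma\}$ and $\kappa>\omega_k$. Consider the pure Gaussian state with position block $W=\kappa^{-1}\Pi_{\mathcal X}+\kappa\Pi_{\mathcal X^\perp}$ and momentum block $W^{-1}$. It has $\xi=\kappa$. Inserting $x_T\in\mathcal X$ and $y_T\in\mathcal X^\perp$ in (3) gives $\bar V_T\le(\omega_k/\kappa)\mathbb I$, so every $T\in\Gamma$ steers. Hence $s(\Gamma)\le\omega_k$, and Theorem 1 gives the second claim. ∎

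Exponential growth cannot be avoided.

**Theorem 3 (Exponential squeezing cost).** *For all sufficiently large $k$, there is an intersecting family $\Gamma$ on $k$ parties with the following properties.*

*(i) $s(\Gamma)\ge1.05^k$. In particular, every state in which all members of $\Gamma$ steer in the sense of (4) has mean photon number at least $(1.05^k-2)/4$.*

*(ii) There is a stabiliser state, with one qubit for $B$ and one for each party, in which every $T\in\Gamma$ holds a logical qubit maximally entangled with $B$.*

The idea is to use coalitions that intersect only because of a global parity constraint, so that locally they look like independent random sets. Such random sets would include disjoint pairs, and would have a certificate for every $\kappa$. We truncate that certificate in Fourier degree and show that the error is exponentially small.

Related ideas occur in complexity theory. They include the pattern matrix method [17], the separations between monotone span programs over different fields [18], and recent lower bounds from bounded independence [19]. None of those results is needed below.

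For a distribution $\mu$ of full support on $\Gamma$, a real symmetric kernel $K$ acts on $L^2(\mu)$ by $(Kf)(T)=\sum_{T'}K(T,T')f(T')\mu(T')$.

**Lemma 2.** *Let $\mu$ have load at most $\beta<1$. Suppose that $K\mathbf 1=\mathbf 1$ and that $K$ has norm at most $\theta<1$ on functions of mean zero. Suppose also that, for every $i$, its compression to functions supported on $\Gamma_i$ has norm at most $\delta$, where $\delta>0$. Then*

$$s(\Gamma)\ge(1-\theta)(1-\beta)/\delta.$$

*Proof.* Define $f^{\mathsf T}\Lambda f=\langle f,Kf\rangle$ and $f^{\mathsf T}Qf=(1-\theta)\operatorname{Var}f$. Then $D=\operatorname{diag}\mu$, and

$$|\langle f,Kf\rangle|\le(\mathbb Ef)^2+\theta\operatorname{Var}f=f^{\mathsf T}(D-Q)f.$$

For $f$ supported on $\Gamma_i$, Eq. (11) gives $\operatorname{Var}f\ge(1-\beta)\mathbb Ef^2$, while $|\langle f,Kf\rangle|\le\delta\,\mathbb Ef^2$. Thus (6) holds with $\kappa=(1-\theta)(1-\beta)/\delta$. Apply Theorem 1 if $\kappa>1$; otherwise the claim is trivial. ∎

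Our families come from codes. Equip $\mathbb F_4^n$ with the Hermitian form $\langle u,c\rangle=\sum_ju_jc_j^2$, and write $|u|$ for the Hamming weight. Given a linear code $\mathcal C\subseteq\mathbb F_4^n$, take $4n$ parties labelled $(j,a)$, with $1\le j\le n$ and $a\in\mathbb F_4$. Define

$$\Gamma_{\mathcal C}=\{T_c:c\in\mathcal C\},\qquad T_c=\{(j,c_j):1\le j\le n\}.$$

**Lemma 3.** *Suppose that $\mathcal C^\perp$ has minimum distance at least $d\ge2$, and let $0\le t<d$ be an integer. Suppose that each coset of $\mathcal C^\perp$ contains at most $L$ words of weight at most $t$, where $(L-1)3^{-d/2}\le1/6$. Then*

$$s(\Gamma_{\mathcal C})\ge\frac{3^{t+1}}{8L}. \tag{13}$$

*Proof.* Let $\mu$ be uniform on $\mathcal C$. Since $d\ge2$, each coordinate of a random codeword is uniform, so the load is $1/4$.

For $u\in\mathbb F_4^n$, put $\chi_u(c)=(-1)^{\operatorname{Tr}\langle u,c\rangle}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. As a function on $\mathcal C$, $\chi_u$ depends only on the coset $u+\mathcal C^\perp$. The distinct cosets give an orthonormal basis of $L^2(\mu)$. Define

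$$K(c,c')=\sum_{|u|\le t}\left(-\tfrac13\right)^{|u|}\chi_u(c)\chi_u(c'). \tag{14}$$

The eigenvalue of $K$ belonging to a coset is the sum of $(-1/3)^{|u|}$ over its words of weight at most $t$. For the zero coset it equals $1$, because $t<d$.

In any other coset, a lightest word has weight at least $1$. Every further word has weight at least $d/2$, because it differs from that lightest word in at least $d$ places. The eigenvalue therefore has modulus at most $1/3+(L-1)3^{-d/2}\le1/2$.

Now suppose that $T_c$ and $T_{c'}$ both contain the party $(j,a)$. Then $c_j=c'_j$, so $\chi_u(c)\chi_u(c')$ does not depend on $u_j$. Each word with $u_j=0$ and $|u|<t$ cancels in (14) against the three words obtained by changing its $j$th entry, since $1+3(-\frac13)=0$. On such pairs, $K$ therefore agrees with

$$K_j(c,c')=\left(-\tfrac13\right)^t\sum_{|u|=t,\ u_j=0}\chi_u(c)\chi_u(c').$$

The kernel $K_j$ is diagonal in the character basis and has norm at most $L3^{-t}$. The same bound holds for its compressions. Lemma 2 with $\beta=1/4$, $\theta=1/2$ and $\delta=L3^{-t}$ gives (13). ∎

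It remains to find suitable codes of odd length whose words all have even weight. The next Lemma combines the Gilbert–Varshamov argument for self-dual codes [20] with the list-decoding argument of Zyablov and Pinsker [21].

**Lemma 4.** *Let $m$ be even and sufficiently large, and put $\tau=\lfloor0.18m\rfloor$. There is a linear code $\mathcal D=\mathcal D^\perp\subseteq\mathbb F_4^m$ of minimum distance greater than $\tau$, such that every Hamming ball of radius $\tau$ contains at most $4^{69}$ of its words.*

*Proof.* Choose $\mathcal D$ uniformly among the self-dual codes. These exist because $m$ is even, and each has $2^m$ words.

Since $\langle c,c\rangle=|c|\bmod2$, the isotropic vectors are those of even weight. The number of nonzero ones is $(4^m+2^m)/2-1=(2^m-1)(2^m+2)/2$. By Witt's theorem, the unitary group permutes them transitively. So any given nonzero vector lies in $\mathcal D$ with probability at most $2/(2^m+2)<2^{1-m}$.

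Conditioned on containing a subspace $S$ of dimension $j$, the quotient $\mathcal D/S$ is a uniformly random self-dual code in the nondegenerate Hermitian space $S^\perp/S$, of dimension $m-2j$. Hence $\ell\le m/2$ given linearly independent vectors all lie in $\mathcal D$ with probability at most

$$\prod_{j=0}^{\ell-1}2^{1-m+2j}=2^{-\ell(m-\ell)}.$$

A ball of radius $\tau$ has at most $2^{m(h_2(0.18)+0.18\log_23)}\le2^{0.97m}$ points, where $h_2$ is the binary entropy. So $\mathcal D$ has a nonzero word of weight at most $\tau$ with probability at most $2^{1-0.03m}$. The probability that some ball of radius $\tau$ contains $70$ linearly independent words of $\mathcal D$ is at most

$$4^m\cdot2^{70\cdot0.97m}\cdot2^{-70(m-70)}=2^{4900-0.1m}.$$

Both probabilities tend to zero. When neither event occurs, the codewords in each ball span a space of dimension at most $69$, and the claim follows. ∎

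*Proof (of Theorem 3).* Let $m$ be the largest even integer with $4(m-1)\le k$, and put $n=m-1$. Take $\mathcal D$ from Lemma 4, and set

$$\mathcal C=\{c\in\mathbb F_4^n:(c,0)\in\mathcal D\},\qquad\Gamma=\Gamma_{\mathcal C}.$$

The remaining $k-4n$ parties belong to no member of $\Gamma$. All words of $\mathcal C$ have even weight and $n$ is odd. Therefore

$$|T_c\cap T_{c'}|=n-|c-c'|\quad\text{is odd for all }c,c'\in\mathcal C. \tag{15}$$

In particular, $\Gamma$ is intersecting.

(i) The dual $\mathcal C^\perp$ is obtained from $\mathcal D$ by deleting the last coordinate, so it has distance at least $\tau$. Its words within distance $\tau-1$ of any $u$ lift to distinct words of $\mathcal D$ within distance $\tau$ of $(u,0)$. For large $m$, Lemma 3 thus applies with $d=\tau$, $t=\tau-1$ and $L=4^{69}$. It gives $s(\Gamma)\ge c_0\,3^{0.045k}$ for an absolute constant $c_0>0$. Since $3^{0.045}>1.0506$, the bound on $s(\Gamma)$ follows for large $k$. The photon number bound follows from Section 2.

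(ii) Let $S\subseteq\mathbb F_2^{k+1}$ be spanned by the indicator vectors of the sets $\{B\}\cup T$, $T\in\Gamma$. By (15), $S$ is self-orthogonal. The state $|S|^{-1/2}\sum_{x\in S}|x\rangle$ is therefore fixed by $X_BX_T$ and $Z_BZ_T$ for every $T\in\Gamma$, where $X_T$ and $Z_T$ are products of Pauli operators over $T$. Since $|T|$ is odd, $X_T$ and $Z_T$ anticommute. They define a logical qubit held by $T$, which forms a Bell pair with $B$. ∎

The large constant in Lemma 4 serves only to improve the exponent. For concrete codes, one can use Lemma 3 with $L=1$ and $t=\lfloor(d-1)/2\rfloor$. For example, shortening the self-dual $[30,15,12]$ extended quadratic residue code over $\mathbb F_4$ [20] gives $n=29$ and $d=11$. The resulting intersecting family on $116$ parties has $s(\Gamma)\ge729/8$, which exceeds $19$ dB.

We also note that (4) is invariant under Gaussian unitaries applied locally by each party and by $B$. The lower bounds therefore remain valid after any attempt to undo the squeezing locally.

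## 5. Applications to Gaussian secret sharing

In the schemes of [9–11], a dealer mixes a secret mode with squeezed ancillas in a passive interferometer and distributes the outputs. We allow any number of ancillas in any Gaussian state, any number of modes per share, and added classical Gaussian noise. Each authorised coalition may decode with an arbitrary Gaussian channel, whose own squeezing is not counted. We impose no secrecy requirement, so erasure codes are covered as well. Our benchmark is the Gaussian no-cloning fidelity $2/3$ [22].

**Proposition 2 (Squeezing cost of secret sharing).** *Suppose that in such a scheme the ancillas have $\xi\le\kappa$, where $\kappa\ge1$. If every $T\in\Gamma$ recovers coherent states with unit gain and fidelity greater than $2/3$, then $\kappa\ge s(\Gamma)$.*

*Proof.* Fix $T\in\Gamma$. Unit gain means that encoding followed by decoding acts on CMs as $V\mapsto V+Y$, with $Y\ge0$. Let $y_1,y_2$ be the eigenvalues of $Y$. The fidelity for a coherent input is at most

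$$\frac{2}{\sqrt{(2+y_1)(2+y_2)}}\le\frac2{2+\sqrt{y_1y_2}},$$

so $y_1y_2<1$.

Feed the encoder with one arm of a two-mode squeezed vacuum of local variance $b>1$, and call the other arm $B$. The Schur complement describing $B$ given the decoded mode has eigenvalues

$$b-\frac{b^2-1}{b+y_j}=\frac{by_j+1}{b+y_j},\qquad j=1,2.$$

Their product is less than $1$, because

$$(by_1+1)(by_2+1)-(b+y_1)(b+y_2)=(b^2-1)(y_1y_2-1)<0.$$

The decoded quadratures are linear combinations of those of $A_T$, plus uncorrelated noise. By (3), $T$ therefore steers in the encoded state.

That state is the same for all $T\in\Gamma$, and it has $\xi\le\max\{\kappa,\,b+\sqrt{b^2-1}\}$. Letting $b\to1$ gives $s(\Gamma)\le\kappa$. ∎

For the access structures of Theorem 3, every such scheme needs ancillas squeezed by at least $0.21k$ dB.

## 6. Conclusions

We have determined how far the monogamy constraint of Adesso and Simon can be strengthened as a restriction on which coalitions steer one mode through second moments. With unlimited squeezing it is complete: every nonempty, upward-closed intersecting family occurs in a Gaussian state. At finite squeezing there are further constraints, and the certificates (6) describe all of them. For large $k$, the worst case obeys

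$$1.05^k\le\max_{\Gamma\text{ intersecting}}s(\Gamma)<7\,(2/\sqrt3)^k.$$

The families that give the lower bound are realised exactly with one qubit per party.

The two bounds differ by a factor of about three in decibels, and the exact exponent remains open. It would also be interesting to extend Theorem 1 to a steered party with several modes, where disjoint coalitions can steer together [2,7].
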